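# Blame the Sparsity Pattern: Linear VAEs with Structured Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ELBO of a linear variational autoencoder (VAE) has no spurious local maxima when the variational covariance is diagonal, or when it is unrestricted. We ask whether this also holds for the structured families in between. They all attain the maximum likelihood of probabilistic PCA (pPCA), but their landscapes differ. For banded and band-plus-low-rank families, we prove that every local maximum is global. For tree-structured families, we prove that no barrier separates any parameter from the optimum. In general the answer is no. We give sparse precision patterns for which, on an open set of data, the ELBO has a local maximum behind a barrier at which a latent direction has collapsed. This occurs with a linear decoder and learned observation noise, and the discarded principal component can be arbitrarily far above the noise.

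## 1 Introduction

A VAE is trained by maximizing the Evidence Lower Bound (ELBO) over a generative model and a family of approximate posteriors. The usual family is Gaussian with diagonal covariance. Structured families allow some correlations at modest cost, for example through a sparse precision matrix or a low-rank correction [1–3]. Enlarging the family can only tighten the optimal bound, and it has also been found to reduce sensitivity to local optima [4].

Lucas et al. [5] showed that for a linear VAE with diagonal covariance, the ELBO adds no local maxima to those of the pPCA likelihood. They concluded that posterior collapse in this model is due to the likelihood. Their proof rotates the latent space until the true posterior is diagonal. It is tempting to expect the same conclusion for every family that contains the diagonal one.

We show that it depends on which correlations are allowed. The proofs relate local maxima of the ELBO to the inverse eigenvalue problem for the sparsity graph. We establish the following.

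- **Bands.** Banded, block-diagonal and bordered patterns, with or without a low-rank term, have no spurious local maxima (Theorem 1).
- **Trees.** Tree patterns have no barriers. For almost all data, they also have no spurious local maxima with a full-rank decoder (Theorem 2).
- **Collapse caused by the ELBO.** On $k=10,100,\dots$ latent variables there are patterns of degree $3\log_{10}k$ for which the ELBO has a collapsed local maximum behind a barrier. For large $k$, the lost component can have $k^{1/9}$ times the noise variance (Theorem 3). On the same data, the diagonal and full-covariance ELBOs have no spurious local maxima.

## 2 Preliminaries

**Structured linear VAEs.** Let $G$ be a graph on $\{1,\dots,k\}$. Write $\mathcal S_G$ for the space of real symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. Entries on edges may also be zero. For $x\in\mathbb R^n$ with $n>k$, the model is

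$$p(z)=\mathcal N(0,I),\qquad p(x\mid z)=\mathcal N(Wz+\mu,\sigma^2I),\qquad q(z\mid x)=\mathcal N(V(x-\mu),K^{-1}),$$

where $K\in\mathcal S_G$ is positive definite. As in [5], $K$ is shared by all inputs and $\mu$ is the data mean. The data covariance $S$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and we put $t_i=\lambda_i/\sigma^2$. The eigenvalues of $K$ are $\kappa_1\ge\dots\ge\kappa_k$. Unless stated otherwise, $\sigma^2$ may be fixed or learned. Matrix norms and orthogonality refer to the Frobenius inner product.

**The ELBO.** The true posterior has precision $P=I+W^\top W/\sigma^2$ and mean $V_W(x-\mu)$, where $V_W=P^{-1}W^\top/\sigma^2$. The average ELBO $\mathcal L$ is the log likelihood minus the KL divergence from $q$ to this posterior. Thus

$$\begin{aligned}-2\mathcal L={}&n\log(2\pi\sigma^2)-k+\operatorname{tr}\big(S(WW^\top+\sigma^2I)^{-1}\big)+\operatorname{tr}(PK^{-1})+\log\det K\\&+\operatorname{tr}\big(P(V-V_W)S(V-V_W)^\top\big).\end{aligned}\tag{1}$$

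This expression is invariant under latent rotations $(W,V,K)\mapsto(WR,R^\top V,R^\top KR)$. Diagonal matrices $K$ already attain the pPCA optimum [5, 6], so every $G$ has the same optimal value.

**Traps and collapse.** A local maximum is *spurious* if it is not global. A *trap* is a connected component of a set $\{\mathcal L>\ell\}$ that contains no global maximum. Gradient flow cannot leave a trap. Every trap contains a spurious local maximum (Appendix A.3).

A latent direction $r$ is *collapsed* if $Wr=0$ and $V^\top r=0$. Along such a direction the true posterior equals the prior, and $q$ does not depend on $x$. Unlike the KL-based measure of [5], this definition does not require $q$ to have unit variance along $r$.

## 3 Related Work

Dai et al. [7] related affine-decoder VAEs with full or diagonal covariance to pPCA. Lucas et al. [5] analyzed the joint landscape in the diagonal case. Wang and Ziyin [8] found the optimal weights for fixed diagonal variances. Up to a rotation, the optimal value in our Lemma 1 is theirs; we also need its statement about local maxima. Dai, Wang and Wipf [9] obtained collapsed local optima by making the decoder nonlinear. Our decoder remains linear, and only the variational family changes.

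The inverse eigenvalue problem of a graph asks which spectra a sparsity pattern permits. Its *strong spectral property* excludes nonzero symmetric matrices that commute with a given matrix and vanish on its diagonal and edges [10]. The gradient of the ELBO at a spurious maximum turns out to be such a matrix. Multiple eigenvalues are known to force relations within the spectrum [11], and our counterexample uses a local relation of this kind.

Ayzenberg and Sorokin [12] showed that staircase patterns are exactly those admitting QR-type diagonalization flows. Theorem 1 borrows the triangular splitting used in the Toda flow on these patterns. For trees we use the recursive construction of Leal Duarte [13], and an exchange of weight between branches that appears for stars in [14]. To our knowledge, the effect of the pattern on the linear VAE landscape has not been studied.

## 4 Analysis of structured linear VAEs

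We first optimize the weights and derive a condition that every local maximum satisfies. We then apply it to bands and to trees.

### 4.1 Local maxima revisited

Define

$$f(t,\kappa)=\min_{p\ge1}\Big(\frac tp+\frac p\kappa\Big)+\log\kappa=\begin{cases}2\sqrt{t/\kappa}+\log\kappa,&t\kappa\ge1,\\ t+1/\kappa+\log\kappa,&t\kappa\le1,\end{cases}$$

$$\Phi(K,\sigma^2)=n\log\sigma^2+\sum_{i\le k}f(t_i,\kappa_i)+\sum_{i>k}t_i .$$

**Lemma 1.** *Fix $K$ and $\sigma^2$. Every local maximum of $\mathcal L$ over $(W,V)$ has the form*

$$V=V_W,\qquad W=\sigma\sum_{i\le k}\sqrt{p_i-1}\;u_ir_i^\top,\qquad p_i=\max\big(1,\sqrt{t_i\kappa_i}\big),\tag{2}$$

*for orthonormal families with $Su_i=\lambda_iu_i$ and $Kr_i=\kappa_ir_i$. Every pair of this form is a global maximum over $(W,V)$, with $-2\mathcal L=\Phi+n\log2\pi-k$.*

The proof is in Appendix A.1. The function $f(t_i,\cdot)$ is smallest at $\max(1,t_i)$. Training therefore amounts to finding a matrix in $\mathcal S_G$ with a prescribed spectrum. A diagonal solution always exists, but local search need not find a solution.

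The gradient of $-2\mathcal L$ with respect to an unrestricted $K$ is

$$X=K^{-1}(K-P)K^{-1}.$$

**Lemma 2.** *At a local maximum of $\mathcal L$, the matrix $X$ is orthogonal to $\mathcal S_G$ and is a polynomial in $K$. If $X=0$, the maximum is global.*

*Proof.* Orthogonality is stationarity in $K$. In particular, $X$ has zero diagonal. By Lemma 1, $X=\sum_i x_ir_ir_i^\top$ with $x_i=(\kappa_i-p_i)/\kappa_i^2$. It is a polynomial in $K$ provided that $\kappa_i=\kappa_j$ implies $x_i=x_j$.

Suppose $\kappa_i=\kappa_j$, and rotate the latent space by a small angle $\alpha$ in the plane of $r_i,r_j$. This preserves $K$ and $\mathcal L$, so the new parameter is also a local maximum. Its gradient must again have zero diagonal. With $\circ$ denoting the entrywise product, this gives

$$(x_i-x_j)\big[\sin^2\!\alpha\,(r_j\circ r_j-r_i\circ r_i)+\sin2\alpha\;r_i\circ r_j\big]=0$$

for all small $\alpha$. If $x_i\ne x_j$, then $r_i\circ r_j=0$ and $r_i\circ r_i=r_j\circ r_j$. Hence $r_i=0$, a contradiction. The last assertion is proved in Appendix A.2. ∎

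### 4.2 Banded posteriors recover pPCA

An ordered graph is a *staircase* if, whenever $ij$ is an edge and $i\le i'<j'\le j$, the pair $i'j'$ is also an edge. A *bordered staircase* may have additional vertices that are adjacent to all others. Diagonal, banded, block-diagonal, block-tridiagonal, arrowhead and full patterns are examples.

**Theorem 1.** *Let $G$ be a bordered staircase. Parameterize either $K$ or $K^{-1}$ as $A+UU^\top\succ0$, with $A\in\mathcal S_G$ and $U\in\mathbb R^{k\times b}$, $b\ge0$. Then every local maximum of the ELBO is global.*

*Proof.* First let $K=A+UU^\top$. Holding $U$ fixed, the proof of Lemma 2 applies unchanged. So $X\perp\mathcal S_G$ and $X=\pi(K)$ for a polynomial $\pi$, and it suffices to show $X=0$.

Stationarity in $U$ gives $XU=0$. Thus $XA=XK$ is symmetric, and $X$ commutes with $A$. Let $A'$ be $A$ with its border rows and columns set to zero. These rows and columns vanish in $X$, hence also in $XA=AX$. It follows that $XK=XA'=A'X$. Induction gives $XK^j=XA'^j$, and so

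$$X^2=X\pi(A').$$

Write $X=Y+Y^\top$ with $Y$ strictly upper triangular. Suppose $A'_{il}Y_{lj}\ne0$ with $j\le i$. Then $l<j\le i$, the pair $li$ is an edge, and $lj$ is not. This contradicts the staircase property. So $A'Y$ is strictly upper triangular, and the same reasoning applies to $YA'$.

Since $0=[A',X]=[A',Y]-[A',Y]^\top$, we obtain $[A',Y]=0$. Therefore $Y\pi(A')$ is nilpotent, and

$$\|X\|^2=\operatorname{tr}(X\pi(A'))=2\operatorname{tr}(Y\pi(A'))=0 .$$

If instead $K^{-1}=A+UU^\top$, apply the same argument to $K^{-1}$ and its gradient $P-K$. ∎

### 4.3 Tree-structured posteriors have no traps

Most trees are not bordered staircases, so they need a different argument.

**Theorem 2.** *Let $G$ be a forest.*

*(a) For every $S\succ0$, the ELBO has no traps.*

*(b) If $(\lambda_1,\dots,\lambda_k)$ lies outside a Lebesgue-null set depending only on $G$, then every local maximum with $\operatorname{rank}W=k$ is global.*

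*Proof (sketch; Appendix B gives the full proof).* If two branches at a vertex share an eigenvalue, weight can be exchanged between them without changing the spectrum of $K$. If no branches do, we can instead change the spectral weights at the root. An extremal argument with these moves shows that $K$ is connected to a diagonal matrix within its isospectral set. This reduces (a) to Theorem 1. For (b), the same exchange shows that the Hessian at a spurious maximum would have the wrong sign for generic data. ∎

## 5 Posterior collapse caused by the ELBO

The vertices of the Petersen graph are the two-element subsets of $\{1,\dots,5\}$, with disjoint subsets adjacent. Let $G_d$ be its $d$-th Cartesian power. Its vertices are $d$-tuples, and two tuples are adjacent if they agree in all coordinates but one, where they are adjacent. This graph is connected, has $k=10^d$ vertices, and has degree $3d$.

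**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $d\ge1$, $n>k=10^d$ and $1<\Lambda<m$, where*

$$m^2(m-1)\le c\,(20/9)^d/d^4.\tag{3}$$

*Let $\sigma^2$ be learned, or fixed at $1$. There is a nonempty open set of covariances $S$, all with $\lambda_k>\Lambda\lambda_{k+1}$, for which the ELBO with pattern $G_d$ has a trap. Every maximizer within this trap has a collapsed direction and $\operatorname{rank}W=k-1$. Its ELBO is at least $\tfrac12(\Lambda-1-\log\Lambda)$ below the optimum. Every global maximum has $\operatorname{rank}W=k$.*

*Proof (sketch; Appendix C gives the full proof).* Take $K$ to be a multiple of the graph Laplacian plus $I/m$. Its eigenvalues have high multiplicities, and every perturbation within $\mathcal S_{G_d}$ changes them at first order. The smallest eigenvalue is too low for the decoder to use its direction, but raising it necessarily disturbs the others. We choose data for which these effects balance. The cost of disturbing the spectrum then makes the Hessian definite. ∎

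For $d=1$, condition (3) holds when $m$ is close to $1$, so ten latent variables suffice for a trap. Since $10^{1/3}<20/9$, it holds with $\Lambda=k^{1/9}$ and $m=2\Lambda$ for all large $d$. Both the strength of the lost component and the loss in ELBO are therefore unbounded.

The open set contains exact pPCA covariances, so the trap does not come from misspecification. Along the collapsed direction, $q$ has variance close to $m$. Deleting edges down to a spanning tree removes all traps, and so does adding edges to fill a band.

## 6 Discussion

The absence of spurious maxima in a linear VAE is not preserved when the variational family grows. The common banded and low-rank families retain it, and trees at least have no barriers. Other sparse families can make the ELBO discard a strong principal component, and learning the observation noise does not prevent this.

Theorem 3 is an existence result. Its constants are not optimized, large $\Lambda$ requires very large $k$, and we have not studied how often training enters these traps. Theorem 2 leaves open whether trees have spurious maxima without barriers, at collapsed decoders or exceptional data. We also do not know whether planar grids or general chordal graphs have traps.

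## References

[1] D. Rezende, S. Mohamed, D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. ICML, 2014.

[2] L. Tan, D. Nott. Gaussian variational approximation with sparse precision matrices. *Statistics and Computing*, 2018.

[3] J. Ko, K. Kim, W. C. Kim, J. Gardner. Provably scalable black-box variational inference with structured variational families. arXiv:2401.10989.

[4] M. Hoffman, D. Blei. Structured stochastic variational inference. arXiv:1404.4114.

[5] J. Lucas, G. Tucker, R. Grosse, M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. NeurIPS, 2019.

[6] M. Tipping, C. Bishop. Probabilistic principal component analysis. *JRSS B*, 1999.

[7] B. Dai, Y. Wang, J. Aston, G. Hua, D. Wipf. Hidden talents of the variational autoencoder. arXiv:1706.05148.

[8] Z. Wang, L. Ziyin. Posterior collapse of a linear latent variable model. NeurIPS, 2022.

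[9] B. Dai, Z. Wang, D. Wipf. The usual suspects? Reassessing blame for VAE posterior collapse. arXiv:1912.10702.

[10] W. Barrett et al. The inverse eigenvalue problem of a graph: multiplicities and minors. arXiv:1708.00064.

[11] S. Fallat et al. Spectral arbitrariness for trees fails spectacularly. arXiv:2301.11073.

[12] A. Ayzenberg, K. Sorokin. Topological approach to diagonalization algorithms. arXiv:2204.06111.

[13] A. Leal Duarte. Construction of acyclic matrices from spectral data. *Linear Algebra and its Applications*, 1989.

[14] A. Ayzenberg, V. Buchstaber. Manifolds of isospectral arrow matrices. arXiv:1803.10449.

[15] R. Bhatia. *Matrix Analysis*, Section V.3. Springer, 1997.

## Appendix A. Stationary points of the structured ELBO

### A.1 Optimal weights

*Proof of Lemma 1.* The last term of (1) is positive definite in $V-V_W$, and $V_W$ is continuous in $W$. So at a local maximum $V=V_W$, and $B=W/\sigma$ locally minimizes

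$$h(B)=\operatorname{tr}\big(T(I+BB^\top)^{-1}\big)+\operatorname{tr}(BK^{-1}B^\top),\qquad T=S/\sigma^2 .$$

Stationarity reads $NB=BK^{-1}$, where $N=(I+BB^\top)^{-1}T(I+BB^\top)^{-1}$. Then $B^\top BK^{-1}=B^\top NB$ is symmetric, so $P$ and $K$ commute.

Choose a common orthonormal eigenbasis $r_i$, with eigenvalues $p_i$ and $\kappa_i$, not yet ordered. Call $i$ *active* if $p_i>1$. For active $i$, write $Br_i=\sqrt{p_i-1}\,u_i$. These $u_i$ are orthonormal, with $Nu_i=u_i/\kappa_i$ and $(I+BB^\top)u_i=p_iu_i$. Hence

$$Tu_i=\tau_iu_i,\qquad \tau_i=p_i^2/\kappa_i .$$

Complete them to an orthonormal eigenbasis $u_1,\dots,u_n$ of $T$, with eigenvalues $\tau_j$. For $j>k$, set $p_j=1$ and regard $j$ as inactive. Three perturbations give the following facts.

1. *If $i$ is active and $\tau_j>\tau_i$, then $p_j>p_i$.* Rotating $B$ on the left by $\alpha$ in the plane of $u_i,u_j$ changes $h$ by $\sin^2\!\alpha\,(\tau_j-\tau_i)(1/p_i-1/p_j)$. So $p_j\ge p_i$. If equality held, the slightly rotated matrix would be a local minimizer with the same $P$. The rotated $u_i$ would then be an eigenvector of $T$, which it is not.
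2. *If $i,j\le k$ and $p_i>p_j$, then $\kappa_i\ge\kappa_j$.* Rotating on the right in the plane of $r_i,r_j$ changes $h$ by $\sin^2\!\alpha\,(p_i-p_j)(1/\kappa_j-1/\kappa_i)$.
3. *If $i\le k$ and $j\le n$ are inactive, then $\tau_j\kappa_i\le1$.* Adding $\eta u_jr_i^\top$ to $B$ changes $h$ by $\eta^2/\kappa_i-\tau_j\eta^2/(1+\eta^2)$.

Order the indices $i\le k$ by decreasing $p_i$, breaking ties by decreasing $\kappa_i$. By fact 2, the $\kappa_i$ are in decreasing order. By fact 1, $\tau_i=t_i$ for active $i$. By fact 3, $t_i\kappa_i\le1$ for the remaining $i\le k$. This proves (2).

Substitution in (1) gives the stated value for every pair of the form (2). Since $h$ is coercive, a global maximum exists, so this value is the maximum. ∎

### A.2 Exact local maxima are global

We complete the proof of Lemma 2. Minimizing first over $\kappa$ in the definition of $f$ shows that $f(t,\cdot)$ is smallest at $\max(1,t)$. Its minimum is $2+\log t$ for $t\ge1$, and $1+t$ otherwise.

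Put $s=\log\sigma^2$, and let $\Phi^*(s)$ be the minimum of $\Phi$ over all $K\succ0$. Then

$$\frac{d\Phi^*}{ds}=n-\sum_{i\le k}\min(1,t_i)-\sum_{i>k}t_i .$$

This derivative is continuous and increasing, so $\Phi^*$ is convex.

Suppose $X=0$ at a local maximum. Then $p_i=\kappa_i$, and (2) gives $\kappa_i=\max(1,t_i)$. So $\Phi=\Phi^*$, which settles the case of fixed noise.

For learned noise, vary $s$ with $(W,V,K)$ fixed. The function $-2\mathcal L-n\log2\pi+k$ lies above $\Phi^*$, touches it at the given point, and is stationary there. Hence $\Phi^*$ is stationary there too, and by convexity it is minimal. ∎

### A.3 Compactness

Each set $\{\mathcal L\ge\ell\}$ is compact. On it the log likelihood is at least $\ell$. As $S\succ0$, this confines $WW^\top+\sigma^2I$ to a compact set of positive definite matrices. Its smallest eigenvalue is $\sigma^2$, because $k<n$, so $(W,\sigma^2)$ is confined to a compact set. The KL divergence to the true posterior is also bounded, which confines $V$ and $K$.

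A component of $\{\mathcal L>\ell\}$ is open, and $\mathcal L=\ell$ on its boundary. The maximizers of $\mathcal L$ on it therefore form a nonempty compact set of local maxima.

## Appendix B. Tree-structured posteriors

### B.1 Spectral measures of branches

Let $A$ be a symmetric matrix on a rooted tree, with all edge entries nonzero. Let $A_v$ be its principal submatrix on $v$ and the descendants of $v$. Define a finitely supported probability measure $\nu_v$ by

$$g_v(z)=\big((zI-A_v)^{-1}\big)_{vv}=\int\frac{d\nu_v(\theta)}{z-\theta}.$$

Taking a Schur complement gives

$$1/g_v(z)=z-A_{vv}-\sum_{w\text{ child of }v}A_{vw}^2\,g_w(z).\tag{4}$$

We parameterize measures with a given number of atoms by their locations and positive masses.

**Lemma 3.** *Every probability measure $\nu$ near $\nu_v$, with the same number of atoms, is the measure at $v$ of a matrix on the same subtree. This matrix can be chosen to depend smoothly on $\nu$ and to equal $A_v$ at $\nu_v$.*

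*Proof.* We use induction, the case of a leaf being immediate. If $\nu$ has $j$ atoms, its transform $g$ has $j-1$ simple zeros, one between each pair of consecutive atoms. Thus

$$1/g(z)=z-a-\int\frac{d\nu^\flat(\theta)}{z-\theta},$$

where $\nu^\flat$ is positive with $j-1$ atoms, and $(a,\nu^\flat)$ depends smoothly on $\nu$. By (4), $\nu_v^\flat=\sum_wA_{vw}^2\nu_w$.

Divide each atom of $\nu^\flat$ among the children in the same proportions as for $\nu_v^\flat$. The total mass given to $w$ defines the new $A_{vw}^2$, and we keep the sign of $A_{vw}$. Realize the normalized measure of each child by induction, and set $A_{vv}=a$. ∎

Call $\theta$ *hidden at $v$* if $A_v$ has a $\theta$-eigenvector that vanishes at $v$. Extended by zero, this vector is an eigenvector of $A$. The spectrum of $A_v$ consists of the atoms of $\nu_v$, once each, together with the hidden eigenvalues.

Diagonalizing the branches at the children of $v$ shows that $A$ is orthogonally similar to $\widetilde A\oplus M$. Here $M$ carries the eigenvalues hidden at the children. In $\widetilde A$, the branch at each child $w$ is replaced by leaves attached to $v$, one for each atom of $A_{vw}^2\nu_w$. The diagonal entry of a leaf is the location of its atom, and its edge entry is the square root of the mass.

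Suppose $\theta$ is hidden at $v$ but at none of its children. Its eigenvector is then supported on the new leaves with diagonal entry $\theta$, and is orthogonal to their edge entries. There are therefore at least two such leaves, coming from different children $w,w'$.

**The exchange.** Write the edge entries of these two leaves as $\rho\cos\varphi_0$ and $\rho\sin\varphi_0$, with $0<\varphi_0<\pi/2$. Replace $\varphi_0$ by a nearby $\varphi$, and add a small $\alpha$ to the diagonal entry of the first leaf. Lemma 3 realizes these changes by a smooth family $A(\alpha,\varphi)$ on the original tree. At $\alpha=0$, changing $\varphi$ conjugates $\widetilde A$ by a rotation of the two leaves.

### B.2 Absence of traps

**Lemma 4.** *For a forest $G$, every connected component of the set of matrices in $\mathcal S_G$ with a given spectrum contains a diagonal matrix.*

*Proof.* Take a matrix in the component with the fewest nonzero off-diagonal entries. If it is not diagonal, restrict it to a connected component of its support that has an edge, and root this tree. Let $C$ be the component of the restricted matrix in its own isospectral set. Then $C$ is compact, and by minimality no edge entry vanishes anywhere on $C$.

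Suppose no matrix in $C$ has an eigenvalue hidden at the root. Then the spectrum is simple, and every eigenvalue is an atom of the root measure. Choose a matrix in $C$ that maximizes the mass of the largest atom. Lemma 3 increases this mass along a path with the atom locations fixed. This path stays in $C$, a contradiction.

Otherwise, choose $v$ with the smallest subtree such that some matrix in $C$ has an eigenvalue $\theta$ hidden at $v$. Nothing is hidden at the children of $v$ anywhere on $C$, so their branches have simple spectra. By B.1, for some children $w\ne w'$ the compact set

$$C'=\{A\in C:\ \theta\text{ is an eigenvalue of both }A_w\text{ and }A_{w'}\}$$

is nonempty. The mass $A_{vw}^2\nu_w(\{\theta\})$ is continuous on $C'$. At a maximizer of this mass, apply the exchange with $\alpha=0$. The block $M$ is empty, so the path is isospectral and stays in $C'$. Decreasing $\varphi$ increases the mass, again a contradiction. ∎

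*Proof of Theorem 2(a).* Fix a component of $\{\mathcal L>\ell\}$, and let $Z$ be the set of precisions of its maximizers. By A.3, $Z$ is nonempty and compact.

If $K'\in\mathcal S_G$ is close to some $K\in Z$ and has the same spectrum, then $K'=R^\top KR$ for an orthogonal $R$ close to $I$. Rotating the maximizer by $R$ shows that $K'\in Z$. Thus $Z$ meets each isospectral set in a relatively open and closed subset. By Lemma 4, $Z$ contains a diagonal matrix.

The corresponding maximizer is a local maximum of the diagonal ELBO. By Theorem 1, it attains the pPCA optimum. ∎

### B.3 Generic data

**Lemma 5.** *Let $G$ be a forest, and let $K\in\mathcal S_G$ have simple spectrum. Let $\Psi=\sum_{j\in J}\psi_j(\kappa_j)$, where $J\ne\emptyset$ and each $\psi_j$ is smooth with $\psi_j'(\kappa_j(K))\ne0$. Then $\Psi$, as a function on $\mathcal S_G$, cannot have both zero gradient and positive semidefinite Hessian at $K$.*

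*Proof.* Suppose it has both. Restrict to a connected component of the support of $K$ that carries an eigenvalue indexed by $J$, and root it.

Suppose no eigenvalue indexed by $J$ is hidden at the root. Lemma 3 then moves one of them at unit speed while fixing the others. The gradient is nonzero, a contradiction.

Otherwise, choose $v$ with the smallest subtree such that some $\theta=\kappa_j$, $j\in J$, is hidden at $v$. Apply the exchange. No eigenvalue of $M$ is indexed by $J$, so $\Psi(\alpha,\varphi)$ depends only on the spectrum of $\widetilde A$.

At $\alpha=0$, this spectrum does not depend on $\varphi$. The $\theta$-eigenvector has entries $(-\sin\varphi,\cos\varphi)$ on the two leaves. Every other unit eigenvector has entries there equal to a constant times $(\cos\varphi,\sin\varphi)$. First-order perturbation theory gives

$$\partial_\alpha\Psi(0,\varphi)=\psi_j'(\theta)\sin^2\varphi+\beta\cos^2\varphi$$

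for a constant $\beta$.

Since the gradient vanishes at $K$, the Hessian in $(\alpha,\varphi)$ is positive semidefinite at $(0,\varphi_0)$. Its $\varphi\varphi$ entry is zero, so its mixed entry is zero. Hence $\beta=\psi_j'(\theta)$. But then $\partial_\alpha\Psi(0,\varphi_0)=\psi_j'(\theta)\ne0$, a contradiction. ∎

*Proof of Theorem 2(b).* For $t\in(0,\infty)^k$ and positive definite $K\in\mathcal S_G$ with simple spectrum, put

$$F_t(K)=\sum_{i\le k}\big(2\sqrt{t_i/\kappa_i}+\log\kappa_i\big).$$

The $i$-th summand has zero derivative in $\kappa_i$ exactly when $\kappa_i=t_i$. Let $\mathcal B$ be the set of $t$ for which $F_t$ has zero gradient and positive semidefinite Hessian at some such $K$ with $(\kappa_i)\ne(t_i)$. The derivatives of $F_t$ are semialgebraic, so $\mathcal B$ is semialgebraic. It is a cone, because scaling $t$ and $K$ together changes $F_t(K)$ by a constant.

We claim that $\mathcal B$ is null. Otherwise it has interior. By semialgebraic choice and generic smoothness, there is an open set of $t$ with a smooth choice of witnesses $K(t)$, on which $J=\{j:\kappa_j(K(t))\ne t_j\}$ is constant and nonempty.

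Let $\Psi_t$ be the part of $F_t$ indexed by $J$. Its gradient vanishes at $K(t)$, and $\Psi_t$ does not depend on $t_i$ for $i\notin J$. Differentiating in such a $t_i$ shows that $Z_i=\partial K/\partial t_i$ lies in the kernel of $\nabla^2\Psi_t$. Moreover, $d\kappa_l(Z_i)=\delta_{li}$ for $i,l\notin J$.

For $H\in\mathcal S_G$, set $H'=H-\sum_{i\notin J}d\kappa_i(H)Z_i$. Each summand with $i\notin J$ has a Hessian proportional to $(d\kappa_i)^2$, which vanishes on $H'$. Therefore

$$\nabla^2\Psi_t[H,H]=\nabla^2\Psi_t[H',H']=\nabla^2F_t[H',H']\ge0 .$$

This contradicts Lemma 5 and proves the claim.

Now let $\lambda_1,\dots,\lambda_k$ be distinct, with $(\lambda_1,\dots,\lambda_k)\notin\mathcal B$, and take a local maximum with $\operatorname{rank}W=k$. Then $p_i^2=t_i\kappa_i>1$ for all $i$. By Lemma 2, $\kappa_i=\kappa_j$ implies $p_i=p_j$, and hence $t_i=t_j$. So $K$ has simple spectrum.

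The weights (2) can therefore be continued continuously as $K$ varies, and $K$ is a local minimum of $F_t$. Since $\mathcal B$ is a cone, $t\notin\mathcal B$. Hence $\kappa_i=t_i=p_i$ for all $i$. Thus $X=0$, and Lemma 2 applies. ∎

## Appendix C. Construction of the trap

### C.1 Rigidity of the pattern

Let $A_d$ be the adjacency matrix of $G_d$, and let $\bar A_d=\mathbf 1\mathbf 1^\top-I-A_d$. Define $\mathcal P_d(H)=\sum_a\Pi_aH\Pi_a$, where $\Pi_a$ projects onto the $a$-eigenspace of $A_d$.

**Lemma 6.** *There is an absolute constant $\gamma\in(0,1)$ such that, for all $d\ge1$ and $H\in\mathcal S_{G_d}$,*

$$\|\mathcal P_d(H)\|^2\ge\gamma_d\|H\|^2,\qquad\gamma_d=\gamma\,(2/9)^d/d .$$

*Proof.* We begin with $d=1$. The eigenvalues of $A_1$ are $3,1,-2$, and the corresponding eigenvalues of $\bar A_1$ are $6,-2,1$. Thus

$$\Pi_1=\tfrac16(3I+A_1-\bar A_1),\qquad \Pi_{-2}=\tfrac1{15}(6I-4A_1+\bar A_1).$$

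Suppose $H\in\mathcal S_{G_1}$ has diagonal $h$ and $\mathcal P_1(H)=0$. The six vertices that avoid a given element of $\{1,\dots,5\}$ induce three disjoint edges. For any two of these edges $e,e'$, the difference of indicator vectors $\mathbf 1_e-\mathbf 1_{e'}$ is a $1$-eigenvector of $A_1$. Evaluating $H$ on it gives $q_e+q_{e'}=0$, where $q_{uv}=h_u+h_v+2H_{uv}$. All three values $q_e$ therefore vanish. Every edge lies in such a triple, so $H_{uv}=-(h_u+h_v)/2$ on every edge.

For a $(-2)$-eigenvector $y$, it follows that

$$0=y^\top Hy=\sum_uh_uy_u\big(y_u-(A_1y)_u\big)=3\sum_uh_uy_u^2 .$$

Taking the columns of $15\Pi_{-2}$ for $y$ gives $(36I+16A_1+\bar A_1)h=0$. This matrix has eigenvalues $90,50,5$, so $h=0$ and $H=0$. Hence $\|\mathcal P_1(H)\|^2\ge\gamma\|H\|^2$ on $\mathcal S_{G_1}$ for some $\gamma\in(0,2/9]$.

On the space $\mathcal D$ of diagonal matrices we have an explicit bound. The entries of $\Pi_1$ are $1/2$ on the diagonal and $\pm1/6$ elsewhere, so

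$$\|\mathcal P_1(\operatorname{diag}h)\|^2\ge h^\top(\Pi_1\circ\Pi_1)h=\tfrac29\|h\|^2+\tfrac1{36}(\mathbf 1^\top h)^2\ge\tfrac29\|h\|^2 .$$

Let $\mathcal O$ be the orthogonal complement of $\mathcal D$ in $\mathcal S_{G_1}$ for the inner product $\langle\mathcal P_1\cdot,\mathcal P_1\cdot\rangle$. Every $H\in\mathcal S_{G_d}$ is a sum $H_0+\dots+H_d$. Here $H_0\in\mathcal D^{\otimes d}$, and $H_i$ lies in the tensor product with $\mathcal O$ in position $i$ and $\mathcal D$ elsewhere. The images of these terms under $\mathcal P_1^{\otimes d}$ are mutually orthogonal. Singular values multiply under tensor products, so

$$\|\mathcal P_1^{\otimes d}(H)\|^2\ge\gamma(2/9)^{d-1}\sum_i\|H_i\|^2\ge\frac{\gamma(2/9)^{d-1}}{d+1}\|H\|^2\ge\gamma_d\|H\|^2 .$$

Each eigenspace of $A_d$ is a sum of tensor products of eigenspaces of $A_1$. Thus $\|\mathcal P_d(H)\|\ge\|\mathcal P_1^{\otimes d}(H)\|$. ∎

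### C.2 Proof of Theorem 3

**Choosing the data.** Take $c=\gamma/3600$, and define

$$K_0=\frac1mI+m(3dI-A_d),\qquad\varepsilon=\frac{m(m-1)}{k-1-3d},\qquad X_0=-\varepsilon\bar A_d .$$

Since $k-1-3d\ge k/2$, condition (3) gives

$$1800\,d^3m\varepsilon\le\gamma_d\le1.\tag{5}$$

The smallest eigenvalue of $K_0$ is $\kappa_k=1/m$, with eigenvector $\mathbf 1$. The others lie in $[2m,6dm]$, and distinct eigenvalues differ by at least $m$.

The matrix $X_0$ is orthogonal to $\mathcal S_{G_d}$. Up to a multiple of $I$, it equals $-(\varepsilon/m)K_0-\varepsilon\mathbf 1\mathbf 1^\top$, so it is a function of $K_0$. The rank-one term lowers only its eigenvalue at $\kappa_k$. Its eigenvalues $x_i$ satisfy

$$x_k=m-m^2,\qquad |x_i|\le3d\varepsilon\quad(i<k),\qquad\frac{x_i-x_j}{\kappa_i-\kappa_j}\ge-\frac\varepsilon m\quad(\kappa_i\ne\kappa_j).\tag{6}$$

By (5), $|\kappa_ix_i|\le1/(100d)$ for $i<k$. For a small $\delta>0$, set

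$$\lambda_i=\kappa_i(1-\kappa_ix_i)^2\quad(i<k),\qquad\lambda_k=m-\delta,\qquad\lambda_i=1+\frac\delta{n-k}\quad(i>k).$$

We check that these numbers are in decreasing order. For $i<k$, equal $\kappa_i$ give equal $\lambda_i$. Distinct $\kappa_i$ differ by a factor of at least $1+1/(6d)$, whereas the factors $(1-\kappa_ix_i)^2$ differ by a factor of at most $1+1/(20d)$. Also $\lambda_{k-1}>m$. Finally, choose $\delta$ small enough that $\lambda_k>\Lambda\lambda_{k+1}$.

**Stationarity.** In a neighborhood of $(K,\sigma^2)=(K_0,1)$ we have

$$t_i\kappa_i>1\quad(i<k),\qquad t_k\kappa_k<1,\qquad\kappa_k<1/\Lambda.\tag{7}$$

Use the coordinates $s=\log\sigma^2$ and $\widetilde K=e^sK$, and put $\Sigma=\sum_{i\ge k}\lambda_i=n-k+m$. Then

$$\Phi=\sum_{i<k}\Big(2\sqrt{\lambda_i/\tilde\kappa_i}+\log\tilde\kappa_i\Big)+\Big(\frac{e^s}{\tilde\kappa_k}+\log\tilde\kappa_k+(n-k)s+\Sigma e^{-s}\Big).\tag{8}$$

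Equal eigenvalues of $K_0$ have equal $\lambda_i$. So $\Phi=\operatorname{tr}g_s(\widetilde K)$ locally, for a scalar function $g_s$ defined on disjoint intervals around the eigenvalues of $K_0$ and jointly smooth with $s$.

Our choice of data gives $g_0'(\kappa_i)=x_i$ for every $i$. The gradient in $\widetilde K$ is therefore $X_0$, which vanishes on $\mathcal S_{G_d}$. The derivative in $s$ is $m+(n-k)-\Sigma=0$. Thus $(K_0,0)$ is stationary.

**The Hessian.** The Daleckii–Krein formula [15] states that, in an eigenbasis of $K_0$, the Hessian of $\operatorname{tr}g_0$ in the direction $H$ is

$$\sum_{\kappa_i=\kappa_j}g_0''(\kappa_i)H_{ij}^2+\sum_{\kappa_i\ne\kappa_j}\frac{g_0'(\kappa_i)-g_0'(\kappa_j)}{\kappa_i-\kappa_j}H_{ij}^2 .$$

By (6), the second sum is at least $-(\varepsilon/m)\|H\|^2$. For $i<k$,

$$g_0''(\kappa_i)=\frac{\frac32(1-\kappa_ix_i)-1}{\kappa_i^2}\ge\frac1{3\kappa_i^2}\ge\frac1{108\,d^2m^2}.$$

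The variable $s$ occurs only in the last bracket of (8). Let $\eta$ be its increment and let $\xi=mH_{kk}$. The $H_{kk}^2$ term and all terms involving $\eta$ sum to

$$m(\xi-\eta)^2+(m-1)\xi^2+\Sigma\eta^2\ge(\xi-\eta)^2+\eta^2\ge\tfrac13(\xi^2+\eta^2).$$

Since $\sum_{\kappa_i=\kappa_j}H_{ij}^2=\|\mathcal P_d(H)\|^2$, Lemma 6 bounds the full Hessian below by

$$\frac{\eta^2}3+\Big(\frac{\gamma_d}{108\,d^2m^2}-\frac\varepsilon m\Big)\|H\|^2\qquad(H\in\mathcal S_{G_d}).$$

This is positive definite by (5). So $(K,\sigma^2)=(K_0,1)$ is a strict local minimum of $\Phi$, whether $\sigma^2$ is learned or fixed at $1$.

**The barrier.** Choose a closed ball around this point on which (7) holds, and on whose boundary $\Phi$ is strictly larger than at the center. By continuity and compactness, both properties persist for all $S$ with eigenvalues close to those chosen. So do $\lambda_k>\Lambda\lambda_{k+1}$ and $\lambda_k>1$. This defines the open set.

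Fix such an $S$. By Lemma 1, we can choose $\ell$ below the best ELBO at the center of the ball and above every ELBO value on its boundary. Consider the component of $\{\mathcal L>\ell\}$ that contains a best parameter at the center. Throughout this component, $(K,\sigma^2)$ stays inside the ball.

Every maximizer in the component is a local maximum. By Lemma 1 and (7), it has $p_i>1$ for $i<k$ and $p_k=1$. So its decoder has rank $k-1$, and $r_k$ is collapsed. Its ELBO lies below its own log likelihood by

$$\frac12\sum_{i\le k}\Big(\frac{p_i}{\kappa_i}-1-\log\frac{p_i}{\kappa_i}\Big)\ge\frac12(\Lambda-1-\log\Lambda)>0,$$

where we used $p_k/\kappa_k>\Lambda$. The optimal ELBO equals the maximum likelihood. The component is therefore a trap, with the stated deficit.

Finally, every global maximum is a pPCA optimum. Its noise variance is either the fixed value $1$ or the mean of $\lambda_{k+1},\dots,\lambda_n$ [6]. Both are below $\lambda_k$, so its decoder has rank $k$. ∎
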